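# CLASP: Minimax-Optimal 3D Coherent Lidar from One Look Through an Unknown Aperture

Claude

*Autonomous unpublished manuscript*

**Abstract**—Coherent lidar images a rough surface in 3D from holograms recorded across a frequency sweep. Speckle and pupil aberrations degrade the image, and the usual remedies are to collect many looks and to calibrate the aperture. However, it has not been known how accurately the surface can be recovered, or whether either remedy is needed.

In this paper, we prove that neither is needed to recover the shape of a generic smooth opaque surface. We present Coherent Lidar Autofocus with a Surface Prior (CLASP), which uses one look through an unknown pupil with arbitrary phases. For a pupil of radius $N$, a sweep of $2N+1$ frequencies, noise level $\sigma\le1$ and smoothness $\beta>2$, its depth error is $N^{-\beta}+(\sigma^2/N^5)^{\beta/(2\beta+2)}$ up to logarithmic factors, and its running time is nearly linear. We also prove a matching lower bound for every system with the same total energy, even one with a known pupil, known reflectivity and any number of looks.

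## I. Introduction

Coherent lidar records the complex field returned by a target at many pupil positions and laser frequencies [1]. A 3D Fourier transform turns these samples into a volume, and the brightest voxel on each line of sight gives a depth map.

Two effects limit the quality of this map. The first is speckle, which causes range errors that persist at high laser power and are worst on sloped surfaces [2], [3]. The standard response is to collect several independent looks. The CLAMP algorithm of Allen et al. [4] combines such looks with a model of the aperture and a learned prior, and it improves surface accuracy in experiments. Its theory concerns convergence of the iterations, and leaves open how accurate any reconstruction can be.

The second effect is aberration, which makes the aperture model itself uncertain. Shearing, sharpness maximization and Bayesian methods estimate the pupil phase from the data [5]–[7]. To our knowledge, none comes with a bound on the resulting depth error.

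A statistical theory of coherent imaging has recently emerged. Xing et al. [8] found minimax rates for multi-look reflectivity estimation with Gaussian sensing matrices, and Chen et al. [9] attained them efficiently. The closest work is that of Liu et al. [10], who add an unknown phase screen. They analyze a global likelihood maximizer with a Gaussian sensing matrix, and their bound grows with the complexity of the screen. They remove this dependence for sign distortions in a real-valued model, under a condition on the number of looks. In these results, speckle leaves an error that decays only as looks are added or the dimensions grow. None treats surfaces.

Surfaces have more structure. Paxman et al. [11] used opacity as a constraint for 3D phase retrieval. In radar interferometry, Gatelli et al. [12] observed that slope shifts the speckle spectrum of a plane, so that its decorrelation can be filtered out. On a curved target, each facet therefore slides its speckle across the pupil in its own direction as the frequency changes. This resembles the scan that permits pupil recovery in Fourier ptychography [13], except that here the scan is also unknown.

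In this paper, we show that this structure removes both limits. Our contributions are:

- The minimax rate, up to logarithmic factors, for recovering a smooth surface by 3D coherent lidar;
- A proof that one look attains this rate, with no smoothness assumed of the unknown pupil or reflectivity;
- An FFT-based algorithm that attains it in nearly linear time with no initial guess.

The main step is a conditioning bound for the joint problem in pupil, speckle and depth. The pupil has about as many unknowns as one look has speckle cells, so we prove this bound by a matrix chaos inequality in place of a covering argument.

## II. Background

### A. Forward Model

Write $\mathrm e(t)=\exp(2\pi it)$. Lateral position is $x\in\mathbb T^2=\mathbb R^2/\mathbb Z^2$, and the depth $h(x)$ is measured in units of the range ambiguity interval. Fully developed speckle gives the reflectance $g=\sqrt r\,dW$, where $r$ is the reflectivity and $W$ is circular complex white noise. One look consists of

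$$y(k,m)=a(k)X_m(k)+\sigma\eta(k,m),\qquad X_m(k)=\int \mathrm e(-k\cdot x-mh(x))\sqrt{r(x)}\,dW(x),\tag{1}$$

for $k\in\mathbb Z^2$ with $|k|\le N$ and integers $|m|\le N$. Here $a$ is the complex pupil function, $\sigma$ is known, and the $\eta(k,m)$ are independent $\mathrm{CN}(0,1)$ variables. This is the Fourier model of [4] for a scene supported on a surface. Further looks have independent $W$ and $\eta$. The covariance of the field is

$$\mathbb E\,X_{m+j}(k+d)\overline{X_m(k)}=\mu(d,j):=\int r(x)\,\mathrm e(-d\cdot x-jh(x))\,dx .$$

We identify a distribution on $\mathbb T^2$ with its Fourier coefficients. Juxtaposition denotes multiplication by a function of $x$, so that $X_m=\mathrm e(-mh)g$. The symbol $\odot$ denotes entrywise multiplication in $k$.

### B. Scenes and Error Metric

**Definition 1 (Admissible scene).** For $\beta>2$ and $B\ge1$, the triple $(h,r,a)$ is *admissible* if the following hold.

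- **Smoothness:** $\|h\|_{C^\beta}\le B$ in the Hölder norm, and $|h|\le1/8$.
- **Genericity:** $|\nabla h|+|\det\nabla^2h|\ge1/B$, and $h(x)-h(x_0)\ge|x-x_0|^2/B$ for some $x_0$ and all $x$.
- **Bounded gains:** $r$ is measurable, and $r$ and $|a|$ take values in $[1/B,B]$.

Genericity says that $h$ has nondegenerate critical points and a unique nearest point. Such surfaces are open and dense in $C^2$. The phases of $a$ are arbitrary.

A linear pupil phase is indistinguishable from a lateral translation of the scene. We therefore measure error by

$$\operatorname{dist}(\hat h,h)=\min_{s\in\mathbb T^2}\|\hat h-h(\cdot+s)\|_2 .$$

## III. CLASP

If $b=1/a$, then every frame satisfies $b\odot y(\cdot,m)=\mathrm e(-mh)g$ on the pupil, up to additive noise. This holds for every realization of the speckle. CLASP finds coarse estimates of $b$ and $h$, and then solves these equations by repeated linearization.

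### A. Scales and Data Copies

Let $\lambda=\lceil\log N\rceil$, $\kappa=\lambda^{-C_0}$ and $\tau=\lambda^{-D}$, where $C_0$ and $D$ are large integer constants. Let $n$ be the largest integer at most $\tau^{32}N$ such that $2n$ is a perfect square. Set

$$J=\lfloor\tau n/\lambda^2\rfloor,\qquad K=\lambda J,\qquad \Omega=\{k:|k|_\infty\le\lambda^2K\},$$

$$R_*=\big\lfloor\min\{\tau J,\,(N^5/\sigma^2)^{1/(2\beta+2)}\}\big\rfloor,\qquad R_t=\min\{2^t\lfloor\sqrt J\rfloor,R_*\}.$$

Thus $n$, $J$ and $K$ equal $N$ up to logarithmic factors.

Let $\mathcal T_R$ be the trigonometric polynomials with frequencies $|d|_\infty\le2R$. Let $h^R\in\mathcal T_R$ be the tensor de la Vallée Poussin mean of $h$, whose trapezoidal filter equals one for $|d|_\infty\le R$. Let $V_R$ apply the same filter to the DFT of samples on the $2n\times2n$ pixel grid. It has norm at most $1$ from the root mean square grid norm to $L^2$, and at most $9$ in the supremum norm. By Jackson's theorem,

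$$\|h-h^R\|_\infty+\|h-V_Rh\|_\infty\le CR^{-\beta}.\tag{2}$$

Each step uses fresh noise, obtained by Gaussian data thinning [14]. We draw standard Gaussian arrays $\eta_1,\dots,\eta_T$ with average $\bar\eta$ and form the *copies* $y+\sigma\sqrt T(\eta_i-\bar\eta)$. These have the same speckle and independent noises of variance $T\sigma^2$. We take $T=2+\lambda^2(1+2I)$, where $I=\lambda^2\kappa^{-2}$.

### B. Coarse Pupil Estimate

This step is the shearing method of Knox and Thompson [15], with frequencies in place of looks. For the unit vectors $\mathbf e_1,\mathbf e_2$, use one copy to form

$$\Gamma_{l,j}(k)=\operatorname*{avg}_{|m|\le N/2}y(k+\mathbf e_l,m+j)\overline{y(k,m)} .$$

Choose $j_l$ to maximize $|\Gamma_{l,j}(0)|$ over $|j|\le\lambda$.

On each edge $(k,k+\mathbf e_l)$ of the grid $|k|_\infty\le n$, choose a real value $\phi$ of $\arg\Gamma_{l,j_l}(k)$ so that the circulation around every unit square lies in $(-\pi,\pi]$. This is done by adjusting the vertical edges from left to right. Let $\psi$ minimize $\|\nabla\psi-\phi\|_{\ell^2}$, which takes one fast Poisson solve. The coarse inverse pupil is

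$$\tilde b(k)=\exp(-i\psi(k))\Big(\operatorname*{avg}_{|m|\le N/2}|y(k,m)|^2-T\sigma^2\Big)^{-1/2}.$$

### C. Coarse Surface Estimate

With a second copy and the taper $\chi(t)=(1-|t|/n)_+$, form the volume

$$\mathcal I(x,z)=n^{-2}\sum_{k,m}\chi(k_1)\chi(k_2)\chi(m)\,\tilde b(k)y(k,m)\,\mathrm e(k\cdot x+mz)$$

on the grid of spacing $1/(2n)$. Let $\hat z(x)\in[-\frac12,\frac12)$ maximize $|\mathcal I(x,\cdot)|$.

Divide the pixels into square cells of side $\sqrt{2n}$ pixels, and let $\operatorname{med}$ replace an image by its median on each cell. With $R'=\lceil n^{1/\beta}\rceil$, start from $f=0$ and repeat

$$f\gets V_{R'}\big[f+\operatorname{med}(\hat z-f)\big]\tag{3}$$

$\lambda$ times. Call the result $h_0$.

### D. Joint Refinement

From now on, $y_m$ denotes the corrected frame $1_\Omega\odot\tilde b\odot y(\cdot,m)$ of a copy. Averages run over $|m|\le J$ unless stated otherwise. Define the probability weight and norms

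$$w(k)\propto\operatorname{sech}(k_1/K)\operatorname{sech}(k_2/K),\qquad\|f\|_w^2=\sum_{k\in\mathbb Z^2}w(k)|f(k)|^2,\qquad\|(f_m)_m\|^2=\operatorname{avg}_m\|f_m\|_w^2 .$$

The unknown is a triple $z=(b,u,\delta)$, consisting of a residual inverse pupil, a speckle field and a depth correction. Here $b$ and $u$ are supported in $\Omega$, $\delta\in\mathcal T_R$, and $\|z\|^2=\|b\|_w^2+\|u\|_w^2+\|\delta\|_2^2$. As in [16], using the inverse pupil makes the calibration equations linear.

Given estimates $h_t$ and $g_t$, put $\theta_t=\mathrm e(-h_t)$ and define the linearized residual

$$A_t[y]z=\Big(b\odot y_m-\theta_t^m\big(u-2\pi i\tfrac mJ\delta g_t\big)\Big)_m .$$

To fix scale and translation, updates are confined to the real subspace $\mathcal E_R$ of triples $(v,u,\delta)$ with $\delta$ real and

$$\sum_kw(k)v(k)=0,\qquad\operatorname{Im}\sum_kw(k)\,k\,v(k)=0.\tag{4}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal E_{R_t}$.

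### E. Summary of CLASP

**Algorithm 1: CLASP**

1. Form the $T$ copies, compute $\tilde b$ and $h_0$, and set $b_0=1_\Omega$.
2. For $t=0,\dots,\lambda^2-1$:
   - With a fresh copy, set $g_t=\operatorname{avg}_m\theta_t^{-m}(b_t\odot y_m)$.
   - Set $z=(1_\Omega,0,0)$. Repeat $z\gets z-\kappa\,\Pi A_t[y']^*A_t[y'']z$ for $I$ steps, with two fresh copies $y',y''$ at each step. Call the result $(\hat b,\hat u,\hat\delta)$.
   - Let $b_{t+1}$ be the entrywise projection of $\hat b$ onto the disc of radius $2$.
   - Clip $h_t+\hat\delta/J$ pointwise to $[h_0-\tau/J,\,h_0+\tau/J]$, and apply $V_{R_t}$ to obtain $h_{t+1}$.
3. Output the surface $\hat h=h_{\lambda^2}$ and the inverse pupil $b_{\rm out}=\tilde b\odot b_{\lambda^2}$.

## IV. Single-Look Recovery Theory

Define the rate

$$\varepsilon=N^{-\beta}+\Big(\frac{\sigma^2}{N^5}\Big)^{\beta/(2\beta+2)} .$$

Part (i) of the following theorem shows that CLASP attains this rate. Part (ii) shows that it cannot be improved by calibrating the system or by dividing the same energy among several looks.

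**Theorem 1 (One uncalibrated look is optimal).** *Let $\beta>2$ and $B\ge B_0(\beta)$. There are positive constants $c,C,N_0$, depending only on $\beta$ and $B$, such that the following hold for all $N\ge N_0$ and $0\le\sigma\le1$.*

*(i) For every admissible scene, Algorithm 1 applied to one look uses at most $N^3(\log N)^C$ arithmetic operations, and with probability at least $1-N^{-10}$,*

$$\operatorname{dist}(\hat h,h)\le(\log N)^C\,\varepsilon .$$

*On the same event, after a constant factor and a linear phase are removed, $b_{\rm out}\odot a$ differs from $1$ by at most $(\log N)^C(\sigma N^{-1/2}+N^{1-\beta})$ in root mean square over $|k|_\infty\le K$.*

*(ii) Suppose it is known that $a\equiv1$ and $r\equiv1$. For every $L\ge1$ and every estimator $\hat h$ based on $L$ looks, each with noise variance $L\sigma^2$, there is an admissible $h$ for which*

$$\mathbb P\{\operatorname{dist}(\hat h,h)\ge c\,\varepsilon\}\ge1/2 .$$

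*Proof.* See Appendix D. ∎

The first term of $\varepsilon$ is due to diffraction and the second to detector noise. Neither speckle nor aberration contributes a term. The rate is far below the voxel size $1/N$. For example, it is $N^{-2}$ when $\beta=4$ and the noise is as strong as the signal in every sample.

The third dimension is essential. If $r$ is constant, the entries of a single frame $X_m$ are independent circular Gaussians. Any number of single-frequency looks then carries no information about the pupil phase. Theorem 1 covers such featureless targets with one sweep.

## V. Conclusion

We have determined, up to logarithmic factors, how accurately coherent lidar can measure a generic smooth opaque surface. One look through an unknown aperture attains this accuracy at nearly the cost of an FFT.

The result concerns shape, and additional looks remain useful for reflectivity. It assumes a periodic field of view without depth discontinuities, and a pupil and reflectance that stay fixed during the sweep. The logarithmic exponents are large and we have run no experiments, so the parameters of Algorithm 1 should be read as choices made for the proof.

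## Appendix A: Preliminary Lemmas

Constants in $\lesssim$ and $\asymp$ depend only on $\beta$ and $B$, and $N$ is large in terms of all constants. An event is *overwhelming* if it fails with probability $O(N^{-p})$ for every $p$. We write $X\preceq Y$ if $X\le\lambda^CY$ on an overwhelming event, with $C$ **independent of $D$**.

Appendix B involves no noise and determines $C_0$, and hence $T$. We choose $D$ last, so any quantity that is $\preceq\tau$ can be made smaller than a prescribed negative power of $\lambda$.

We use two standard consequences of Gaussian hypercontractivity. A quadratic polynomial in Gaussians deviates from its mean by $\preceq$ its standard deviation. The norm of a centered Gaussian vector in a Hilbert space is $\preceq$ its root mean square.

**Lemma 1.** *Every admissible scene has the following properties.*

*(a) The set $\{|\nabla h|\le t\}$ has area $\lesssim t^2$.*

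*(b) If $2\le M\le N$, $f$ is real with $\|f-h\|_\infty\le1/M$, and $p$ is a trigonometric polynomial of degree at most $M$, then $\int|p(f(x))|^2dx\lesssim\lambda\|p\|_2^2$.*

*(c) $\|h(\cdot+s)-h\|_2\gtrsim|s|$ for $s\in\mathbb T^2$, and $\|\gamma\cdot\nabla h\|_2\gtrsim|\gamma|$ for $\gamma\in\mathbb R^2$.*

*(d) $\max_{|j|\le\lambda}|\mu(\mathbf e_l,j)|\gtrsim1$ for $l=1,2$.*

*Proof.* The Hessian is uniformly Hölder continuous. By the inverse function theorem, there are $O(1)$ critical points, and $|\nabla h|$ is comparable to the distance to the nearest one. This gives (a).

Outside discs of radius $M^{-1/2}$ about the critical points, cover the torus by $O(\log M)$ squares such that, on a square of side $\varrho$, one partial derivative has modulus $\gtrsim\varrho$. Each square meets $\{|h-z|\le2/M\}$ in area $\lesssim1/M$. Hence the preimage under $f$ of an interval of length $1/M$ has area $\lesssim\lambda/M$. Partition the circle into such intervals. By the large sieve inequality, the maxima of $|p|^2$ on them sum to $\lesssim M\|p\|_2^2$. This gives (b).

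The admissible $h$ form a compact set in $C^2$. If (c) failed, some limit surface would be invariant under a nonzero translation, contradicting the uniqueness of its minimum.

The admissible $r$ are weak-* compact. If (d) failed, some limit scene would have $\mu(\mathbf e_l,j)=0$ for all $j$. Then $\int r\,\mathrm e(-x_l)p(h)\,dx=0$ for every continuous $p$. This is false for $p\ge0$ concentrated near $\min h$. ∎

Parseval's identity and part (b) give, for all coefficients $c$,

$$\mathbb E\Big|\sum_kc_kX_m(k)\Big|^2\le B\|c\|_{\ell^2}^2,\qquad\mathbb E\Big|\sum_{|m|\le N}c_mX_m(k)\Big|^2\lesssim\lambda\|c\|_{\ell^2}^2.\tag{5}$$

The weight satisfies $w\lesssim K^{-2}$, $w(\Omega^c)\lesssim\exp(-\lambda^2)$ and $w(k+d)\le\exp(|d|_1/K)w(k)$. In particular, the shift $S_df=f(\cdot-d)$ has norm at most $\exp(|d|_1/2K)$.

For a periodic entire function $\varphi$, let $\|\varphi\|_\sharp$ be its supremum on $|\operatorname{Im}x|_\infty\le1/K$.

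**Lemma 2.** *We have $\|\varphi f\|_w\le\|\varphi\|_\sharp\|f\|_w$, and $\sum_d|\hat\varphi(d)|^2\exp(\gamma\cdot d)\le\|\varphi\|_\sharp^2$ for $|\gamma|_\infty\le2/K$. If $\delta\in\mathcal T_J$, then $\|\delta\|_\sharp\lesssim\|\delta\|_\infty\lesssim J\|\delta\|_2$. If $f\in\mathcal T_J$ is real and $J\|f-h\|_\infty\le1$, then $\|\mathrm e(mf)\|_\sharp\le\exp(C|m|/K)$.*

*Proof.* The second bound is Parseval's identity on a torus shifted in the imaginary direction. The function $1/w$ is a positive combination of the four exponentials $\exp((\pm k_1\pm k_2)/K)$. The same identity therefore shows that multiplication by $\varphi$ has norm at most $\|\varphi\|_\sharp$ on $\ell^2(1/w)$, and duality gives the first bound.

The third follows from Bernstein's growth inequality and Cauchy–Schwarz. Finally, $\|\nabla f\|_\infty\lesssim1+J\|f-h^J\|_\infty\lesssim1$, so $|\operatorname{Im}f|\lesssim1/K$ on the strip. ∎

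For a matrix $G=\sum_i\xi_iG_{(i)}$ that is linear in a standard complex Gaussian vector $\xi$, define

$$\mathsf s=\|\mathbb EG^*G\|^{1/2},\qquad\mathsf t=\|\mathbb EGG^*\|^{1/2},\qquad\mathsf v=\max_{|\xi|=1}\|G(\xi)\|_{\rm HS}.$$

**Lemma 3.** *Let $G,G'$ be linear in the same $\xi$, with all dimensions polynomial in $N$. Let $Q$ be deterministic with $\|Q\|\le1$. Suppose $|\langle f,Qf'\rangle|\le\vartheta\|f\|\|f'\|$ whenever $f$ and $f'$ are possible values of a column of $G$ and of $G'$, respectively. Then $\|G\|\preceq\mathsf s+\mathsf t$, and*

$$\|G^*QG'-\mathbb EG^*QG'\|\preceq\mathsf{st}'+\mathsf{ts}'+\mathsf{tt}'+\vartheta\,\mathsf{vv}' .$$

*Proof.* Take $p=\lambda^2$. The noncommutative Khintchine inequality states that $(\mathbb E\|G\|^p)^{1/p}\lesssim\sqrt p\,(\mathsf s+\mathsf t)$. Its iterated form [17], [18] states that, for independent $\xi,\xi'$, the $L^p$ norm of $\|\sum_{ij}\bar\xi_i\xi_j'M_{ij}\|$ is $\lesssim p$ times the largest norm of four block matrices. These are the row of all the $M_{ij}$, the column of all the $M_{ij}$, $[M_{ij}]_{i,j}$ and $[M_{ij}]_{j,i}$.

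By Gaussian decoupling, it suffices to bound these for $M_{ij}=G_{(i)}^*QG'_{(j)}$. Factoring the first three bounds them by $\mathsf{st}'$, $\mathsf{ts}'$ and $\mathsf{tt}'$. The bilinear form of the fourth, at unit vectors, has the form

$$\sum_{a,b}\big\langle G(\phi_b)\mathbf e_a,\;Q\,G'(\psi_a)\mathbf e_b\big\rangle,\qquad\sum_b|\phi_b|^2=\sum_a|\psi_a|^2=1,$$

where $a,b$ index columns. By Cauchy–Schwarz, its modulus is at most $\vartheta\,\mathsf{vv}'$. Markov's inequality finishes the proof. ∎

## Appendix B: Conditioning of the Linearized Model

Let $\theta=\mathrm e(-h^J)$ and $\Delta_dv=v-S_dv$. We begin with a deterministic inequality for the form

$$\mathcal Q(v,\delta)=\operatorname{avg}_{m,m'}\sum_{d\in\mathbb Z^2}\Big\|\widehat{\theta^j}(d)\,\Delta_dv+2\pi i\tfrac jJ\widehat{\delta\theta^j}(d)\Big\|_w^2,\qquad j=m-m' .$$

It says that a pupil error and a depth error cannot cancel, except through the symmetries removed by (4).

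**Lemma 4.** *If $v$ satisfies (4) and $\delta$ is real, then $\|v\|_w^2+\|\delta\|_2^2\lesssim\lambda^7\mathcal Q(v,\delta)$.*

*Proof.* Write $\operatorname{sd}(f)=\min_{c\in\mathbb C}\|f-c\|_w$ and $\omega(d)=\operatorname{sd}(\Delta_dv)$. Let $\nu(d)=\operatorname{avg}_{m,m'}|\widehat{\theta^j}(d)|^2$, a probability law on $\mathbb Z^2$. The second term in $\mathcal Q$ is constant in $k$, so

$$\sum_d\nu(d)\omega(d)^2\le\mathcal Q.\tag{6}$$

*Step 1: A short random walk with steps $\nu$ covers a box.* The characteristic function of $\nu$ is

$$\hat\nu(s)=\int F_J\big(h^J(x+s)-h^J(x)\big)dx,\qquad F_J(z)=\big|\operatorname{avg}_{|m|\le J}\mathrm e(mz)\big|^2 .$$

For $|z|\le\frac12$, we have $1-F_J(z)\asymp\min(1,J^2z^2)$. The increment of $h^J$ is $\lesssim|s|$ pointwise. Its $L^2$ norm is $\gtrsim|s|$ by Lemma 1(c), since $\|\nabla(h-h^J)\|_\infty\to0$. Hence $\hat\nu\ge0$ and $1-\hat\nu(s)\asymp\min(1,J^2|s|^2)$.

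Take $p=C\lambda$ and $|d|_\infty\le J$, and write $\nu^{*p}(d)=\int\hat\nu(s)^p\cos(2\pi d\cdot s)\,ds$. On $|s|_\infty\le1/(12J)$ the cosine is at least $\frac12$, and this region contributes $\gtrsim1/(pJ^2)$. The rest contributes at most $(1-c)^p\le N^{-3}$ in modulus. Thus

$$\nu^{*p}(d)\gtrsim\frac1{\lambda J^2}\qquad\text{for }|d|_\infty\le J.\tag{7}$$

*Step 2: All differences of $v$ are nearly constant.* The identity $\Delta_{d+d'}=\Delta_d+S_d\Delta_{d'}$ gives

$$\omega(d+d')\le\omega(d)+\exp(|d|_1/2K)\,\omega(d').\tag{8}$$

Let $Y_i$ be the position of the walk after $i$ steps. By Lemma 2, $\sum_d\nu(d)\exp((\pm d_1\pm d_2)/K)\le\exp(C/\lambda)$, so $\mathbb E\exp(|Y_i|_1/K)\lesssim1$ for $i\le p$. Applying (8) along the walk and using (6) and independence of the steps, we get $\mathbb E\,\omega(Y_p)^2\lesssim\lambda^2\mathcal Q$.

By (7), the average of $\omega^2$ over the box $|d|_\infty\le J$ is $\lesssim\lambda^3\mathcal Q$. For each $d$ in the box, at least a quarter of the $d'$ in the box also have $d-d'$ in it. Averaging (8) over these decompositions, and then applying (8) twice more, gives

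$$\omega(d)^2\lesssim\lambda^3\mathcal Q\qquad\text{for }|d|_\infty\le3J.$$

*Step 3: $v$ is nearly linear.* Let $\tilde v$ be the average of $S_dv$ over the box. Then $\operatorname{sd}(v-\tilde v)^2\lesssim\lambda^3\mathcal Q$. Also $(2J+1)\Delta_{\mathbf e_l}\tilde v$ is an average of shifts of $\Delta_{(2J+1)\mathbf e_l}v$. So there is $\gamma\in\mathbb C^2$ with $\|\Delta_{\mathbf e_l}\tilde v-\gamma_l\|_w^2\lesssim\lambda^3\mathcal Q/J^2$.

The weight $w$ is comparable to a product of two-sided geometric laws of scale $K$. It therefore satisfies the Poincaré inequality $\operatorname{sd}(f)\lesssim K\sum_l\|\Delta_{\mathbf e_l}f\|_w$. Applying this to $\tilde v-\gamma\cdot k$ gives

$$v=c+\gamma\cdot k+v',\qquad\|v'\|_w^2\lesssim\lambda^5\mathcal Q .$$

The functions $1,k_1,k_2$ are orthogonal for $w$, so (4) implies $|c|+K|\operatorname{Im}\gamma|\lesssim\|v'\|_w$. After absorbing these parts into $v'$, we may take $c=0$ and $\gamma$ real.

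*Step 4: The linear part.* The form $\sqrt{\mathcal Q}$ is a seminorm, and $\mathcal Q(v',0)\lesssim\|v'\|_w^2$. Hence $\mathcal Q(\gamma\cdot k,\delta)\lesssim\lambda^5\mathcal Q(v,\delta)$. The numbers $(\gamma\cdot d)\widehat{\theta^j}(d)$ are the Fourier coefficients of $-j(\gamma\cdot\nabla h^J)\theta^j$. Parseval's identity gives

$$\mathcal Q(\gamma\cdot k,\delta)=(\operatorname{avg}j^2)\,\big\|-\gamma\cdot\nabla h^J+2\pi i\delta/J\big\|_2^2\gtrsim J^2|\gamma|^2+\|\delta\|_2^2,$$

because one term is real and the other imaginary. Finally, $\|v\|_w\lesssim\lambda J|\gamma|+\|v'\|_w$. ∎

We now pass to one realization of the speckle. Let $Z_m=1_\Omega\odot X_m$, and define

$$G_1v=(v\odot Z_m)_m,\qquad G_2\delta=\big(2\pi i\tfrac mJ\delta Z_m\big)_m,\qquad\Theta u=(\theta^mu)_m,$$

$$A_*(v,u,\delta)=G_1v-\Theta u+G_2\delta .$$

**Proposition 1.** *Uniformly over $v,u$ supported in $\Omega$, $R\le\tau J$ and $\delta\in\mathcal T_R$:*

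*(a) $\|Z_m-\mathrm e(-mh^{M})g\|_w\preceq JM^{-\beta}$ for all $|m|\le J$ and $1\le M\le J$.*

*(b) $\|\delta g\|_w\preceq\|\delta\|_2$.*

*(c) $\|(\delta(v\odot Z_m))_m\|\preceq(1+R/\sqrt J)\|\delta\|_2\|v\|_w$.*

*(d) $\|A_*z\|\preceq\|z\|$ for $z=(v,u,\delta)$, and $\|z\|\preceq\|A_*z\|$ for $z\in\mathcal E_R$.*

*Proof.* By (2), the entries of $X_m-\mathrm e(-mh^M)g$ have variance $\lesssim J^2M^{-2\beta}$. Since $w(\Omega^c)$ is negligible, this gives (a).

Use orthonormal bases indexed by pupil points for $v$ and by frequencies for $\delta$. Column $k$ of $G_1$ is supported on the single pupil point $k$. So $\mathbb EG_1G_1^*$ is block diagonal, and (5) gives

$$\mathsf s(G_1),\ \mathsf v(G_1)\lesssim1,\qquad\mathsf t(G_1)^2\lesssim\lambda/J.$$

By (5) and $w\lesssim K^{-2}$, each of the $O(\tau^2J^2)$ columns of $G_2$ has norm $\lesssim|\xi|/K$. Together with (5), this gives

$$\mathsf s(G_2)\lesssim1,\qquad\mathsf t(G_2),\ \mathsf v(G_2)\lesssim\tau.\tag{9}$$

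Lemma 3 now gives the upper bound in (d). The bounds (9) also hold for $\delta\mapsto\delta Z_0$. Since $\|\delta(g-Z_0)\|_w\preceq J^{2-\beta}\|\delta\|_2$ by (a) and Lemma 2, we obtain (b).

For (c), consider the map $(v_d)_{|d|_\infty\le2R}\mapsto\sum_dS_dG_1v_d$. It has $\mathsf t^2\lesssim R^2\lambda/J$. Entry $(k,m)$ of its output has variance at most $B\sum_d|v_d(k-d)|^2$ by (5), so $\mathsf s\lesssim1$. Apply Lemma 3 and take $v_d=\hat\delta(d)v$.

It remains to prove the lower bound in (d). By Lemma 2, $\|\Theta u\|\asymp\|u\|_w$ on all of $\ell^2(w)$. Let $P$ be the orthogonal projection onto the range of $\Theta$, let $P^\perp$ be its complement, and put $G=[G_1\ G_2]$. It suffices to show

$$\|P^\perp G(v,\delta)\|^2\gtrsim\lambda^{-7}\big(\|v\|_w^2+\|\delta\|_2^2\big)\tag{10}$$

for $v$ satisfying (4) and real $\delta$. Indeed, the left side is at most $\|A_*z\|^2$, and $\|u\|_w\lesssim\|A_*z\|+\|G(v,\delta)\|$.

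We first prove (10) in expectation. Let $f$ be $G(v,\delta)$ with $Z_m$ replaced by $\theta^mg$. The change has root mean square $\lesssim J^{2-\beta}(\|v\|_w+\|\delta\|_2)$, which is negligible. The differences $f_m-\theta^{m-m'}f_{m'}$ vanish on the range of $\Theta$, so Lemma 2 gives

$$\operatorname{avg}_{m,m'}\|f_m-\theta^{m-m'}f_{m'}\|_w^2\lesssim\|P^\perp f\|^2 .$$

With $j=m-m'$ and $g'=\theta^{m'}g$, entry $k$ of this difference is

$$\sum_d\Big[\widehat{\theta^j}(d)\Delta_dv(k)+2\pi i\tfrac jJ\widehat{\delta\theta^j}(d)\Big]g'(k-d).$$

The covariance of $g'$ is at least $1/B$ times the identity. Hence $\mathbb E\|P^\perp f\|^2\gtrsim\mathcal Q(v,\delta)$, and Lemma 4 applies.

To finish, we show that $G^*P^\perp G$ is within $\preceq\tau$ of its mean. For the blocks involving $G_2$, this follows from Lemma 3 with $\vartheta=1$ and (9). The matrix $G_1^*G_1$ is diagonal, and its entries $\operatorname{avg}_m|X_m(k)|^2$ have variance $\lesssim\lambda/J$ by (5).

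For $G_1^*PG_1$ we need a small $\vartheta$. Let $f$ be supported on one pupil point $k$. Put $\alpha^2=\operatorname{avg}_m|f_m(k)|^2$ and $\varphi=\operatorname{avg}_m\overline{f_m(k)}\theta^m$. Lemma 2 gives $\|\varphi\|_\sharp\lesssim\alpha$, and Lemma 1(b) gives $\|\varphi\|_2\lesssim\alpha\sqrt{\lambda/J}$. For $\|u\|_w=1$, two applications of Cauchy–Schwarz yield

$$|\langle f,\Theta u\rangle|^2=w(k)^2|(\varphi u)(k)|^2\le w(k)\sum_d|\hat\varphi(d)|^2\exp(|d|_1/K)\lesssim w(k)\|\varphi\|_2\|\varphi\|_\sharp .$$

Since $\|f\|^2=w(k)\alpha^2$, we get $\|Pf\|^2\lesssim\sqrt{\lambda/J}\,\|f\|^2$. Lemma 3 therefore applies with $\vartheta\lesssim\sqrt{\lambda/J}$, and this block deviates from its mean by $\preceq J^{-1/2}$. For large $D$, this proves (10). ∎

## Appendix C: Accuracy of the Initialization

**Proposition 2.** *On an overwhelming event, there are $c\in\mathbb C$ with $|c|\asymp1$, $s\in\mathbb T^2$, and $b_*$ supported in $\Omega$ such that $b_*-1_\Omega$ satisfies (4) and*

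$$\tilde b(k)a(k)=\frac{c\,\mathrm e(k\cdot s)}{b_*(k)},\quad|b_*(k)-1|\le\tau\quad(k\in\Omega),\qquad J\|h_0-h(\cdot+s)\|_\infty\le\tau .$$

*Proof. Step 1: Fluctuations of the shears.* We have $\mathbb E\Gamma_{l,j}(k)=a(k+\mathbf e_l)\overline{a(k)}\mu(\mathbf e_l,j)$. With $M=\lfloor N/2\rfloor$, Wick's formula gives

$$|\operatorname{Cov}(\Gamma_{l,j}(k),\Gamma_{l,j}(k'))|\lesssim\Upsilon(k-k')+\frac{T^2}N1_{k=k'},\qquad\Upsilon(d)=\operatorname*{avg}_{|m|,|m'|\le M}|\mu(d,m-m')|^2 .$$

By (5), $\Upsilon(0)\lesssim\lambda/N$. So each $\Gamma_{l,j}(k)$ is within $\preceq N^{-1/2}$ of its mean, and the same holds for the power average in $\tilde b$. By Lemma 1(d), the selected lags satisfy $|\mu(\mathbf e_l,j_l)|\gtrsim1$. There are $O(\lambda^2)$ such pairs of lags, so a union bound lets us treat the pair as fixed.

Let $q=n/N$, and let $\Phi$ be the product Fejér kernel of order $4n$ with unit mass. Then

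$$\sum_{|d|_\infty\le2n}\Upsilon(d)\lesssim\iint\Phi(s)F_M\big(h(x+s)-h(x)\big)\,dx\,ds .$$

Under the law $\Phi$, the vector $ns$ has bounded density and $\mathbb P\{n|s|>t\}\lesssim1/t$. By this and Lemma 1(a), outside a set of measure $O(q^{1/4})$ we have

$$|\nabla h(x)|\ge q^{1/4},\qquad n|s|\le q^{-1/4},\qquad n|s\cdot\nabla h(x)|\ge q^{3/4}.$$

There, Taylor's theorem gives $N|h(x+s)-h(x)|\ge q^{-1/4}/2$, so $F_M\lesssim q^{1/2}$. The sum of $\Upsilon$ is therefore $\lesssim q^{1/4}$.

Let $\xi=\Gamma/\mathbb E\Gamma-1$ and $\alpha=\arg(1+\xi)=\operatorname{Im}\xi+O(|\xi|^2)$, as functions on the edges. For any fixed real edge function $f$, the Schur test on the covariance gives $|\langle f,\xi\rangle|\preceq q^{1/8}\|f\|_{\ell^2}$. Also $\||\xi|^2\|_{\ell^2}\preceq q$. Hence

$$|\langle f,\alpha\rangle|\preceq\tau^4\|f\|_{\ell^2}.\tag{11}$$

*Step 2: The pupil.* Modulo $2\pi$, the edge function $\phi-\alpha$ equals $\arg\mathbb E\Gamma$, so its circulations lie in $2\pi\mathbb Z$. They are smaller than $2\pi$ in modulus, and so they vanish. Thus $\phi-\alpha=\nabla\psi_*$, where $\exp(i\psi_*(k))$ is a constant multiple of $\mathrm e(-k\cdot s)a(k)/|a(k)|$. The shift $s$ is deterministic once the lags are fixed.

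The gradient $\nabla(\psi-\psi_*)$ is the orthogonal projection of $\alpha$ onto gradients. So the increment of $\psi-\psi_*$ from $0$ to $k$ equals $\langle f_k,\alpha\rangle$, where $f_k$ is the unit electrical flow from $0$ to $k$. Its energy $\|f_k\|_{\ell^2}^2$ is an effective resistance in a square grid, which is $O(\log n)$ [19]. By (11),

$$\tilde b(k)a(k)=c\,\mathrm e(k\cdot s)(1+\epsilon(k)),\qquad|c|\asymp1,\qquad\|\epsilon\|_\infty\preceq\tau^4.\tag{12}$$

*Step 3: The peaks.* Translate the scene by $s$ and divide $\mathcal I$ by $c$. Write $\mathcal I=\mathcal I_0+\mathcal I_\epsilon+\mathcal I_\eta$ for the contributions of $X_m$, of $\epsilon\odot X_m$ and of the fresh noise. Directly, $|\mathcal I_\eta|\preceq n^{-1/2}$. With $H(t)=(\sin\pi nt)^2/(n\sin\pi t)^2$,

$$\mathcal I_0(x,z)=n\int H(x_1-x_1')H(x_2-x_2')H(z-h(x'))\sqrt{r(x')}\,dW(x').$$

If $|z-h(x)|\ge\lambda/n$, its variance is $\lesssim\lambda^{-3}$. On an overwhelming event, all such values are $o(1)$.

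Let $z_x$ be the grid point nearest to $h(x)$. The variables $\mathcal I_0(x,z_x)$ have variance $\gtrsim1$, and their covariance matrix has bounded absolute row sums. For a small constant $c_1$, each has modulus below $2c_1$ with probability at most $0.1$. Apply Gaussian concentration to a sum of Lipschitz cutoffs of these moduli. It shows that at least $80\%$ of the pixels of every cell have $|\mathcal I_0(x,z_x)|\ge c_1$, on an overwhelming event.

The error $\epsilon$ depends on the speckle, so $\mathcal I_\epsilon$ needs a uniform bound. For a cell $\mathcal C$, which has $2n$ pixels, consider the Gaussian matrix

$$v\mapsto\Big(n^{-3/2}\sum_{|k|_\infty<n}v(k)X_m(k)\mathrm e(k\cdot x)\Big)_{x\in\mathcal C,\ |m|<n}$$

between unweighted spaces. By (5), it has $\mathsf s^2,\mathsf t^2\lesssim\lambda/n$. Lemma 3 and Parseval's identity in $z$ give

$$\sum_{x\in\mathcal C}\sum_z|\mathcal I_\epsilon(x,z)|^2\preceq\|\epsilon\|_{\ell^2}^2/n\preceq\tau^8|\mathcal C| .$$

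So $\max_z|\mathcal I_\epsilon(x,z)|=o(1)$ on at least $90\%$ of the cell. Consequently $|\hat z(x)-h(x)|\le\lambda/n$ on at least $70\%$ of every cell.

*Step 4: The medians.* Let $f\in\mathcal T_{R'}$ and $E=\|f-h\|_\infty$. By (2) and Bernstein's inequality for $h^{R'}-f$, the oscillation of $h-f$ on a cell is $\lesssim1/n+n^{1/\beta-1/2}E$. The median of $\hat z-f$ differs from each value of $h-f$ on the cell by at most this oscillation plus $\lambda/n$.

One step of (3) thus leaves an error $\lesssim\lambda/n+n^{1/\beta-1/2}E$. Since $\beta>2$, we end with $\|h_0-h\|_\infty\lesssim\lambda/n\le\tau/(\lambda J)$.

*Step 5: Normalization.* Let $s'$ maximize the modulus of

$$\Psi(s')=\frac1{w(\Omega)}\sum_{k\in\Omega}\frac{w(k)\,\mathrm e(k\cdot s')}{1+\epsilon(k)},\qquad\text{and set}\qquad b_*(k)=\frac{\mathrm e(k\cdot s')}{\Psi(s')(1+\epsilon(k))}.$$

The first condition in (4) holds for $b_*-1_\Omega$ by construction. The second is the stationarity of $\log|\Psi|$ at $s'$.

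Comparing with $\Psi(0)$ gives $1-|\hat w(s')|\preceq\tau^4$. Since $w\gtrsim K^{-2}$ on $|k|_\infty\le K$, we also have $1-|\hat w(s')|\gtrsim\min(1,K^2|s'|^2)$. Hence $K|s'|\preceq\tau^2$, and $|b_*-1|\preceq\tau^2$ on $\Omega$. Replace $s$ by $s+s'$ and $c$ by $c/\Psi(s')$. This moves the surface by $\preceq\tau^2/K$, and the proposition follows for large $D$. ∎

## Appendix D: Proof of Theorem 1

Replace $h$ by $h(\cdot+s)$ and $g$ by $c\,g(\cdot+s)$, with $c,s$ from Proposition 2. Translation multiplies each Fourier coefficient by a phase, so it preserves all our norms and commutes with $\odot$. The conclusions of Proposition 1 therefore remain true for this random shift. The corrected frames of each remaining copy are

$$y_m=b_*^{-1}\odot Z_m+\zeta_m\qquad\text{on }\Omega .$$

Given the speckle and the first two copies, the entries of the noises $\zeta$ are independent centered Gaussians of variance $\preceq\sigma^2$.

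**Lemma 5.** *Let $R=R_t$ and $E_t=J\|h_t-h\|_2$. Suppose that $h_t\in\mathcal T_R$, $JR^{-\beta}\le\tau$, and*

$$J\|h_t-h\|_\infty\le20\tau,\qquad(1+R/\sqrt J)\|b_t-b_*\|_w\le4\tau.\tag{13}$$

*Then, with $\delta_*=J(h^R-h_t)$,*

$$\|\hat\delta-\delta_*\|_2\preceq\tau E_t+JR^{-\beta}+\sigma RJ^{-3/2},\qquad\|\hat b-b_*\|_w\preceq\tau E_t+JR^{-\beta}+\sigma J^{-1/2}.$$

*Proof. Step 1: The speckle estimate.* Lemma 2 gives $\|\theta_t^m-\theta^m\|_\sharp\lesssim\tau$. With Proposition 1(a) for $M=J$ and Proposition 1(b), we get, uniformly over $\delta\in\mathcal T_R$,

$$\|\delta(Z_m-\theta_t^mg)\|_w\preceq(J^{2-\beta}+\tau)\|\delta\|_2\preceq\tau\|\delta\|_2.\tag{14}$$

Now write

$$g_t-g=\operatorname{avg}_m\theta_t^{-m}\Big[(Z_m-\theta_t^mg)+(b_t/b_*-1)\odot Z_m+b_t\odot\zeta_m\Big].$$

After multiplication by $\delta$, the first term is controlled by (14), and the second by Proposition 1(c) and (13). The third is Gaussian with covariance $\preceq1/J$ on unweighted $\ell^2$, where $\theta_t$ is unitary. The computation in (9) and Lemma 3 bound its product with $\delta$ by $\preceq J^{-1/2}\|\delta\|_2$. Thus

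$$\|\delta(g_t-g)\|_w\preceq\tau\|\delta\|_2.\tag{15}$$

*Step 2: The noiseless linear problem.* Write $A_t[y]=A+\Xi$, where $\Xi z=(b\odot\zeta_m)_m$. The bounds (14) and (15), together with $|b_*-1|\le\tau$ and $\|\theta_t^m-\theta^m\|_\sharp\lesssim\tau$, give $\|A-A_*\|\preceq\tau$. Choose $C_0$ from Proposition 1(d), and then $D$ large. The spectrum of $\Pi A^*A$ on $\mathcal E_R$ then lies in $[\kappa,1/\kappa]$.

Let $z_*=(b_*,Z_0,\delta_*)$ and $\rho=Az_*$. With $\varphi_m=-2\pi i\frac mJ\delta_*$, we have $\mathrm e(-mh^R)=\theta_t^m\exp(\varphi_m)$, and so

$$\rho_m=\big(Z_m-\mathrm e(-mh^R)g\big)+\theta_t^m\Big[(g-Z_0)+\big(\exp(\varphi_m)-1-\varphi_m\big)g-\varphi_m(g_t-g)\Big].$$

The function $\exp(\varphi_m)-1-\varphi_m$ is $\delta_*$ times a function of $\sharp$-norm $\lesssim\tau$. Proposition 1(a), (b) and (15) give

$$\|\rho\|\preceq\tau\|\delta_*\|_2+JR^{-\beta}\lesssim\tau E_t+JR^{-\beta}.\tag{16}$$

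*Step 3: Noise in the normal matrix.* The matrix $\Xi$ has $\mathsf s\preceq1$ and $\mathsf t\preceq J^{-1/2}$. Hence $\|\Xi\|\preceq1$ and $\mathsf t(A^*\Xi)\preceq J^{-1/2}$. Also $\mathsf s(A^*\Xi)^2\preceq J^{-1}\max_k\|A_{[k]}\|_{\rm HS}^2$, where $A_{[k]}$ consists of the rows of $A$ at pupil point $k$. Treating the three components of $z$ in turn,

$$\|A_{[k]}\|_{\rm HS}^2\lesssim\operatorname{avg}_m\Big[|Z_m(k)|^2+\sum_d|\widehat{\theta_t^m}(d)|^2\exp(|d|_1/K)+\|\theta_t^mg_t\|_w^2\Big]\preceq1 .$$

Lemma 3 gives $\|A^*\Xi\|\preceq J^{-1/2}$. For two independent copies, $\Xi'^*\Xi''$ is diagonal with entries $\preceq J^{-1/2}$. Therefore each of the maps

$$M_i=\mathrm{Id}-\kappa\Pi(A+\Xi_i')^*(A+\Xi_i'')$$

has norm at most $1-\kappa^2/2$ on $\mathcal E_R$, on an overwhelming event.

*Step 4: The inner iteration.* The initial error $z^{(0)}-z_*$ lies in $\mathcal E_R$ and has norm $\preceq1$. Unrolling the iteration gives

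$$z^{(I)}-z_*=M_I\cdots M_1(z^{(0)}-z_*)-\sum_{i=1}^IL_i\big(\rho+b_*\odot\zeta_i''\big),$$

where $L_i=\kappa M_I\cdots M_{i+1}\Pi(A+\Xi_i')^*$. The first term is $\preceq\exp(-\lambda^2/2)$, and $\|L_i\|\preceq1$.

The operator $L_i$ is independent of $\zeta_i''$. In the data norm, $b_*\odot\zeta_i''$ has covariance $\preceq\sigma^2/(JK^2)$. So any fixed block of $p$ coordinates of $L_i(b_*\odot\zeta_i'')$ has norm $\preceq\sigma\sqrt{p/(JK^2)}$. The $\delta$ block has $p\lesssim R^2$, and the $b$ block has $p\preceq K^2$. Since $I\preceq1$, the lemma follows from (16). ∎

### Proof of part (i)

We have $R_0\ge N^{\min\{1/2,\,5/(2\beta+2)\}-o(1)}$, and this exponent exceeds $1/\beta$. Hence $h_0\in\mathcal T_{R_0}$. Also $\sigma R_*\le N^{5/6}$ and $\sqrt JR^{1-\beta}\le(JR^{-\beta})^{1/2}$. It follows that, for some $c>0$ and all $t$,

$$(1+R_t/\sqrt J)\big(JR_t^{-\beta}+\sigma J^{-1/2}\big)\le N^{-c}.\tag{17}$$

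Condition (13) holds at $t=0$ by Proposition 2, and $E_0\le\tau$. Suppose that it holds up to step $t$.

The true surface lies in the clipping interval, so clipping does not increase the pointwise error. By (2) and the norm bounds on $V_R$,

$$E_{t+1}\le\|\hat\delta-\delta_*\|_2+CJR_t^{-\beta},\qquad J\|h_{t+1}-h\|_\infty\le18\tau+CJR_t^{-\beta}\le20\tau .$$

Projecting $\hat b$ does not increase its distance to $b_*$.

Take $D$ large enough that the coefficient of $E_t$ in Lemma 5 is at most $2^{-\beta-1}$. Since $R_{t-1}\le R_t\le2R_{t-1}$, induction gives

$$E_{t+1}\le2^{-t-1}\tau+2\lambda^C\big(JR_t^{-\beta}+\sigma R_tJ^{-3/2}\big),$$

$$\|b_{t+1}-b_*\|_w\le2^{-t-1}\tau+2\lambda^C\big(JR_t^{-\beta}+\sigma J^{-1/2}\big).$$

Because $1+R_{t+1}/\sqrt J\le2^{t+2}$, the last bound and (17) give (13) at step $t+1$.

At the final step, $R_t=R_*$ and $2^{-t}$ is negligible. Thus

$$\|\hat h-h\|_2\preceq R_*^{-\beta}+\sigma R_*J^{-5/2},\qquad\|b_{\lambda^2}-b_*\|_w\preceq JR_*^{-\beta}+\sigma J^{-1/2}.$$

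The value $R=(N^5/\sigma^2)^{1/(2\beta+2)}$ solves $R^{-\beta}=\sigma RN^{-5/2}$, and $\tau J$ equals $N$ up to a power of $\lambda$. Since $w\gtrsim K^{-2}$ on $|k|_\infty\le K$, both error bounds follow.

For the operation count, Cauchy's estimate gives $|\widehat{\theta_t^m}(d)|\lesssim\exp(-2\pi|d|_1/K)$. We may therefore replace $\theta_t^m$ by its trigonometric interpolant of degree $\lambda^2K$. This changes $g_t$, $A$ and $\rho$ by $\preceq\exp(-c\lambda^2)$, which all the bounds above absorb. Each of the polylogarithmically many steps then takes $O(J)$ two-dimensional FFTs of side $O(\lambda^2K)$. The copies and the initialization also cost at most $N^3\lambda^C$ operations. ∎

### Proof of part (ii)

Let $h_\circ(x)=\frac1{20}\big(\cos2\pi x_1+c_0\chi_0(x_1)\cos2\pi x_2\big)$. Here $\chi_0$ is smooth, equals $1$ near $0$ and $\frac12$, and vanishes on $[\frac18,\frac38]$. For small $c_0$, this surface has four nondegenerate critical points and a unique minimum.

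We use perturbations $p$ that are supported in the band $x_1\in[\frac3{16},\frac5{16}]$, have zero mean in $x_2$ for each $x_1$, and have small $C^\beta$ norm. All the surfaces $h_\circ+p$ are admissible for $B\ge B_0(\beta)$. We claim that

$$\operatorname{dist}(h_\circ+p,\,h_\circ+p')\ge\tfrac12\|p-p'\|_2.\tag{18}$$

Put $\Delta=\|p-p'\|_2$. Let $c_2$ be the constant in Lemma 1(c) for $h_\circ$, and assume $\|\nabla p'\|_\infty\le c_2/8$. For a shift with $|s|\ge4\Delta/c_2$, the distance is at least $\frac78c_2|s|-\Delta\ge\Delta$. A smaller shift has $|s|\le1/16$, so $h_\circ-h_\circ(\cdot+s)$ depends only on $x_1$ in the band. There it is orthogonal to $p-p'(\cdot+s)$, and the distance is at least $\Delta-c_2|s|/8\ge\Delta/2$. This proves (18).

*The diffraction term.* Take $p_\pm=\pm cN^{-\beta}\chi_1(x_1)\cos(6\pi Nx_2)$, with $\chi_1$ a smooth bump in the band. In the band, $\mathrm e(-j(h_\circ+p_\pm))$ has period $1/(3N)$ in $x_2$. For $|d|\le2N$, its contribution to $\mu(d,j)$ vanishes unless $d_2=0$. In that case the contribution is the same for both signs, which differ by a half-period shift.

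The two scenes thus give the same Gaussian law for any number of looks. By (18) they are $\gtrsim N^{-\beta}$ apart, so any estimator errs by $\gtrsim N^{-\beta}$ on one of them with probability at least $\frac12$.

*The noise term.* For $\sigma>0$, let $R=\lceil C_1(N^5/\sigma^2)^{1/(2\beta+2)}\rceil$. Place $\asymp R^2$ disjoint smooth bumps in the band, each of width $1/R$ and height $cR^{-\beta}$, and each odd in $x_2$ about its center. The Varshamov–Gilbert bound [20] gives $\exp(c'R^2)$ sign patterns whose perturbations are pairwise $\asymp R^{-\beta}$ apart.

Revealing the white noises $W$ of all the looks can only increase the Kullback–Leibler divergence between two of these scenes. So this divergence is at most

$$\frac L{L\sigma^2}\sum_{k,m}\int|\mathrm e(mp)-\mathrm e(mp')|^2dx\lesssim\frac{N^5R^{-2\beta}}{\sigma^2}\le C_1^{-2\beta-2}R^2 .$$

For large $C_1$, Fano's inequality [20] and (18) force an error $\gtrsim R^{-\beta}$ with probability at least $\frac12$ for some pattern. The larger of the two lower bounds is $\gtrsim\varepsilon$. ∎
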